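# On the Eventual Convexity of Gradient Descent in Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a neural network often behaves as if the loss were convex, and this is usually attributed to width. We prove that at the end of training it holds at every width and depth. Let the loss be real analytic, and let gradient descent with a fixed step $\eta$ converge to a point whose Hessian eigenvalues are below $1/\eta$. The limit may be arbitrarily degenerate.

First, the iterates do not oscillate: they enter or leave each subanalytic set only finitely often. This is the discrete form of the finiteness conjecture of Moussu and Kurdyka, and the bound on the step is sharp. Consequently, the normalized gradient converges and the curvature along it is eventually positive. Second, for almost every initialization, the negative eigenvalues of the Hessian are summable over the entire run. This extends the avoidance of strict saddles to negative curvature that vanishes in the limit.

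## 1 Introduction

Littwin and Wolf (2020) tracked the curvature of the loss along the gradient. They found it positive at the beginning and the end of training, and mostly accounted for by the Gauss-Newton matrix. Their analysis covers wide linear networks at initialization. The theory of the tangent kernel explains such behavior for networks wide enough to stay close to their linearization (Jacot et al., 2018; Liu et al., 2020).

Without a width assumption, much less is known. Bounded runs with a small step converge on analytic losses (Absil et al., 2005), and almost no run converges to a point whose Hessian has a negative eigenvalue (Lee et al., 2016; Panageas and Piliouras, 2017). However, the Hessian of a network typically has a large kernel. The second result does not describe the curvature met in these directions on the way to the limit.

For the gradient flow, Kurdyka, Mostowski and Parusiński (2000) proved that the secants at the limit converge. They also recorded the stronger finiteness conjecture, for which proofs appeared recently (arXiv:2612.21513 and arXiv:2612.33902). For the discrete algorithm, Bégout et al. (2026) prove directional alignment in a generic setting. Non-oscillation does not pass from a flow to its discretization, since an arbitrarily small error can change a sign.

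We prove non-oscillation for gradient descent itself. We then use it to show that a typical run meets only a finite total amount of negative curvature, in any direction.

### 1.1 Terminology

Let $\mathcal L:\mathbb R^n\to\mathbb R$ be real analytic and nonconstant. Examples are the square loss and the cross-entropy of networks with tanh, GELU, softplus, polynomial or softmax layers, with or without weight decay. A *run* is a sequence
$$w_{t+1}=w_t-\eta g_t,\qquad g_t=\nabla\mathcal L(w_t).$$
We write $\hat g_t=g_t/|g_t|$ and $\mathcal H_t=\nabla^2\mathcal L(w_t)=G_t+H_t$, where $G_t$ is the Gauss-Newton matrix.

A run is *regular* if it converges to a point $w_*$ with $\eta\lambda_{\max}(\nabla^2\mathcal L(w_*))<1$. Every run that stays in a ball on which $\eta\|\nabla^2\mathcal L\|\le c<1$ is regular.

## 2 Observations

Three examples show what a general result can say.

(i) For the square loss $\frac12(w^k)^2$, we have $G/\mathcal H=k/(2k-1)$. Thus $H$ need not be negligible at a degenerate minimum, and the share of $G$ can be arbitrarily close to one half.

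(ii) For $x^3-3xy^2$, a run that starts on the positive $x$-axis near the origin converges to it. Its Hessian eigenvalues are asymptotic to $\pm2/(\eta t)$. The negative curvature is not summable, although the limiting Hessian is zero. Some initializations must therefore be excluded.

(iii) For $\frac12|\zeta|^2-\frac13\operatorname{Re}\zeta^3$ on $\mathbb C$ and $\eta=1$, the update is $\zeta\mapsto\bar\zeta^2$. Runs in the unit disk converge to $0$, and for almost all of them the directions $\hat g_t$ are dense in the circle. The strict inequality in the definition of a regular run is therefore needed.

## 3 Analysis

### 3.1 Overview

We fix a maximal field $\mathbb F$ of sequences that do not oscillate relative to each other. Translating and rescaling a run by elements of $\mathbb F$ produces another gradient descent, with a time-dependent loss. Using this, we show that the run has a best approximation in $\mathbb F^n$, and then that the approximation error is zero.

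The Hessian eigenvalues along the run then have definite orders of magnitude. If a negative one is not summable, some infinitesimal perturbation grows without bound. A mean value theorem for subanalytic maps transfers this instability to pairs of actual runs.

### 3.2 Main Results

**Theorem 1.** *For every regular run and every subanalytic set $A\subset\mathbb R^n$, either $w_t\in A$ for all large $t$, or $w_t\notin A$ for all large $t$. Every globally subanalytic function of $w_t$ is eventually monotone. In particular, unless the run is eventually constant, $\hat g_t$ converges and $\sum_t|\hat g_{t+1}-\hat g_t|<\infty$.*

**Theorem 2.** *For every $\eta>0$ there is a Lebesgue null set of initializations outside which every regular run satisfies*
$$\sum_{t=0}^\infty\max\{0,-\lambda_{\min}(\mathcal H_t)\}<\infty .$$

The first theorem explains the curvature observed at the end of training.

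**Corollary 3.** *Consider a regular run that is not eventually constant. Then $\mathcal H_t\hat g_t=\kappa_t(\hat g_t+o(1))$ with $\kappa_t>0$, so $g_t^\top\mathcal H_tg_t>0$ for all large $t$. If $\mathcal L$ is a square loss with analytic residuals and $\mathcal L(w_*)=0$, then $g_t^\top G_tg_t/g_t^\top\mathcal H_tg_t$ converges to a number in $(\frac12,1]$.*

The second theorem gives stability and excludes degenerate saddles.

**Corollary 4.** *For almost every initialization, a regular run has $\sup_t\|\partial w_t/\partial w_0\|<\infty$. Moreover, its limit is not a point $w_*$ for which, with some $c>0$,*
$$\lambda_{\min}(\nabla^2\mathcal L(w))\le-c\,\frac{\mathcal L(w)-\mathcal L(w_*)}{|w-w_*|^2}$$
*holds at all nearby $w$ with $\mathcal L(w)>\mathcal L(w_*)$.*

The excluded points include every strict saddle, as well as the origin in example (ii).

## 4 Discussion

These results concern convergent full-batch runs on analytic losses. They do not bound the time at which the final regime begins, or the value of the sum in Thm. 2. Width may well govern both.

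The proofs do not use the theorems for the flow, but they build on several earlier ideas. Fields of non-oscillating sequences are due to Boshernitzan (1984). The use of maximality and of best approximations follows the theory of Hardy fields (Aschenbrenner et al., 2017). Lemma 1 combines the talweg bound of D'Acunto and Kurdyka (2021) with inequalities of Bochnak–Łojasiewicz and Verdier type. Our Lyapunov functions descend from the control functions of Kurdyka et al. (2000).

## References

- Absil, Mahony, Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- Aschenbrenner, van den Dries, van der Hoeven (2017). *Asymptotic Differential Algebra and Model Theory of Transseries.* Princeton.
- Bégout, Bolte, Mariotti, Silva (2026). Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213.
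- Benzaid, Lutz (1987). Asymptotic representation of solutions of perturbed systems of linear difference equations. *Stud. Appl. Math.* 77.
- Boshernitzan (1984). Discrete "orders of infinity". *Amer. J. Math.* 106.
- D'Acunto, Kurdyka (2021). Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127.
- van den Dries (1997). T-convexity and tame extensions II. *J. Symb. Logic* 62.
- van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge.
- van den Dries, Speissegger (2002). O-minimal preparation theorems. *Quad. Mat.* 11.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel. *NeurIPS.*
- Kurdyka, Mostowski, Parusiński (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152.
- Lee, Simchowitz, Jordan, Recht (2016). Gradient descent only converges to minimizers. *COLT.*
- Littwin, Wolf (2020). On the convex behavior of deep neural networks in relation to the layers' width. arXiv:2001.04878.
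- Liu, Zhu, Belkin (2020). On the linearity of large non-linear models. *NeurIPS.*
- Panageas, Piliouras (2017). Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *ITCS.*
- Non-oscillation of real analytic gradient trajectories (2026). arXiv:2612.21513.
- Non-oscillation of gradient trajectories for definable potentials (2026). arXiv:2612.33902.

## A Proof of Thm. 1

### A.1 Definable functions

*Definable* means globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. We freely use cell decomposition, definable choice, uniform finiteness, and the resulting length bound for bounded definable curves (van den Dries, 1998). We need two further theorems.

**(P)** The domain of a definable $\varphi(p,y)$, $y\in\mathbb R$, splits into finitely many definable sets on which $\varphi=b(p)|y-a(p)|^ru(p,y)$, with $a,b$ definable, $r\in\mathbb Q$ and $\frac12<u<2$ (van den Dries and Speissegger, 2002).

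**(W)** A finitely generated elementary extension of $\mathbb R_{\rm an}$ has a value group of finite rational rank (van den Dries, 1997). Hence it contains no infinite sequence of infinitely large $b_j$ with $b_{j+1}<b_j^q$ for all rational $q>0$.

Subdivide in (P) until $\partial_y\varphi$ is monotone and of constant sign, and compare it with a difference quotient. Doing this for each coordinate gives
$$|\nabla\varphi(x)|\le C|\varphi(x)|/\operatorname{dist}(x,\Sigma),\tag{1}$$
where $\Sigma$ is definable of positive codimension. Parameters are allowed here and in Lemma 1. They affect neither $C$ nor, in one variable, the bound on $\#\Sigma$.

**Lemma 1.** *(a) Let $V$ be definable and $C^1$ on an open subset of a unit sphere. Let $m(v)=\inf\{|\nabla V|:V=v\}$, and let $b(v)>0$ be a definable step function. Then $\int dv/m\le C$, and there is a definable nondecreasing Lipschitz $U:\mathbb R\to[0,C]$ with $\min(1/b,1/m)\le U'\le1/b$ off a finite set.*

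*(b) Let $E(x,\delta)$ be definable and $C^1$, with $\delta$ in a Euclidean space or in its unit sphere. There are finitely many definable $F_i(x)$ with $\min_i|E-F_i|\le C|\delta||\nabla_\delta E|$. For each definable $F(x)$ there is a $\Sigma$ of positive codimension such that*
$$|\nabla_x(E-F)|\le C\big(|E-F|+|\delta||\nabla_\delta E|\big)/\operatorname{dist}(x,\Sigma).$$

*Proof.* (a) Choose $z(v)$ definably on the level $v$ with $|\nabla V|\le m+\epsilon$. Then $1/(m+\epsilon)\le|z'|$, and the length of $z$ is bounded independently of $\epsilon$. This bounds the integral, so $m>0$ off a finite set. Now choose $z$ with $|\nabla V|\le2m$, and integrate $\min(1/b,2|z'|_1)$ over the range of $V$. On each of finitely many intervals, the primitive is affine in $v$ or in $z(v)$, so it is definable.

(b) Let $m(v)$ be the infimum of $|\delta||\nabla_\delta E|$ on $E=v$. Applying (1) to a section within $\epsilon$ of the infimum gives $\operatorname{dist}(v,\Sigma_\epsilon)\le C(m+\epsilon)$. Boundedly many points cannot become dense in an interval, so $m>0$ off a finite set. A section within a factor $2$ of the infimum now gives the first bound, with the exceptional values as the $F_i$.

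For the second bound, vary one coordinate $x_j$. Along any definable section $\delta(x)$, the bound follows from the chain rule and (1), applied to $\delta(x)$ and to $(E-F)(x,\delta(x))$. By the same density argument, the supremum over $\delta$ of $|\partial_j(E-F)|/(|E-F|+|\delta||\nabla_\delta E|)$ is finite off a finite set. Take a section that attains half of it. ∎

### A.2 A field of sequences

We identify sequences that agree for large $t$. The symbols $\lesssim$, $\ll$ and $\asymp$ mean $O$, $o$ and equality of orders. Let $(Sh)_t=h_{t+1}$ and $\Delta=S-1$, and let $\sum h$ denote the sequence of partial sums.

A *shift field* is a set of sequences that contains $t$ and is closed under $S$ and under definable maps. We require each member to have eventually constant sign and at most exponential growth. Each tuple from it *decides* every definable set, meaning that it is eventually inside or eventually outside. By definable choice, a shift field is an elementary extension of $\mathbb R_{\rm an}$. A first-order statement holds in it exactly when it holds for all large $t$.

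By Zorn's lemma, fix $\mathbb F$ maximal among shift fields that are unions of finitely generated shift fields. Here generation is by definable maps alone. From now on, definable objects may have parameters in $\mathbb F$, and $\varphi^S$ is $\varphi$ with shifted parameters. Definable inequalities can be checked at points with coordinates in $\mathbb F$, which we call $\mathbb F$-points. If a nonnegative definable function is summable at every $\mathbb F$-point, so is its supremum, since half of the supremum is attained.

Maximality gives an **extension principle**. Suppose that $y$ decides all definable sets, that all $\varphi(y)$ grow at most exponentially, and that $Sy$ is a definable function of $y$. Then the coordinates of $y$ lie in $\mathbb F$.

This applies if $\Delta y=h\in\mathbb F$. Indeed, for $a\in\mathbb F$ the sequence $y-a$ is eventually monotone, and $|y-a|\ge|h-\Delta a|$ if it tends to zero. So (P) gives the growth bound. Using $y/a$ instead, it also applies if $Sy=hy$ with $0<h\asymp1$ in $\mathbb F$.

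Call a positive nonsummable element of $\mathbb F$ a *rate*. For $\theta>0$ put $\lambda_\theta=\log(\theta/S\theta)$. The following facts hold in $\mathbb F$ because its elements are eventually monotone and mutually comparable.

- We have $Sh\asymp h$. If $|h|$ lies between two powers of $t$, then $\Delta h=O(h/t)$.
- Bounded elements have summable differences, and summable elements are $\ll$ every rate.
- If $a$ is a rate, then $a/\sum a$ is a rate and $a/(\sum a)^2$ is summable.
- Every bounded element is some $\lambda_\theta$. We have $\theta\ll\tilde\theta$ exactly when $\lambda_\theta-\lambda_{\tilde\theta}$ is a rate.
- If $m\gg1$ and $q>0$, then $\lambda_mm^{-q}$ is summable.

**Lemma 2.** *Let $A=P^{-1}\operatorname{diag}(a_j)P$ over $\mathbb F$, with $P^{\pm1}$ bounded and $0<a_j\asymp1$. Let $0<m_j\in\mathbb F$ satisfy $Sm_j=a_jm_j$.*

*(a) If $R$ is a summable matrix sequence, every solution of $Sz=(A+R)z$ is zero or has $|z|\asymp m_j$ for some $j$.*

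*(b) Let $0<\theta\in\mathbb F$. If $R(0)/\theta$ is summable and $R(\cdot)$ has a summable Lipschitz constant on $|z|\le\theta$, then $Sz=Az+R(z)$ has a solution with $|z|\le\theta$.*

*Proof.* Since $\Delta P$ is summable, we may take $A$ diagonal. Each $a_i/a_j$ eventually stays on one side of $1$. The discrete Levinson theorem (Benzaid and Lutz, 1987) then gives a fundamental matrix $(I+o(1))\operatorname{diag}(m_j)$, which proves (a).

For (b), divide by $\theta$. Sum the coordinates with multipliers at most $1$ forward from a large time, and the others backward from infinity. The resulting map is a contraction of the unit ball of $\ell^\infty$. ∎

### A.3 Moving frames

Put $f=\eta\mathcal L$ and $T=\mathrm{id}-\nabla f$. Cut off the second-order Taylor remainder of $f$ outside a small ball around $w_*$. We may then assume that $f$ is definable and $C^3$, has bounded second and third derivatives, and satisfies $\nabla^2f\preceq(1-\kappa)I$ with $\kappa>0$.

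A *frame* is a pair $c\in\mathbb F^n$, $\theta\in\mathbb F$ with $0<\theta\lesssim1$. The sequence $z=(w-c)/\theta$ obeys $Sz=z-\nabla V(z)$, where
$$V(z)=\frac{|z|^2}2-\frac{\frac12|c+\theta z|^2-f(c+\theta z)-\theta\,Sc\cdot z}{\theta\,S\theta}.$$
The potential $V$ has the properties just listed for $f$, with other constants. We keep the letter $T$ for its step map.

**Lemma 3.** *Assume that $\nabla V(0)$ is bounded. Put $\gamma=|\nabla V(z)|$ and $R=1+|z|^2$. Let $\tau$ be a rate. Let $u=U\circ V$, with $U$ given by Lemma 1(a) for $b=\tau$ after stereographic projection. For $e\in\mathbb F$ and real $N$, let $E=(V-e)/\tau$, and let $\bar E$ be its truncation to $[-N,N]$. There are a real $c>0$ and a summable $\epsilon$ such that, for $|z|\le t$,*
$$u^S(Tz)-u(z)\le-c\min(\gamma^2/\tau,\gamma/R)+R^2\epsilon,$$
$$\bar E^S(Tz)-\bar E(z)\le R^2\epsilon,$$
$$E^S(Tz)-E(z)\le-c\gamma^2/\tau+R^2\epsilon\quad\text{if }|E(z)|\le N.$$
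*We can take $\epsilon$ in any shift subfield that contains the data.*

*Proof.* Let $z$ be an $\mathbb F$-point and $d=|\Delta z|+t^{-2}$. Then $d/R$ is summable, and hence so is $d^2/(R^2\tau)$. Bounded elements have summable differences, so it suffices to compare the values at $Tz$ and at $Sz$.

If $\gamma\lesssim d$, then $V^S(Tz)-V^S(Sz)=O(d^2)$, and all claims follow.

If $\gamma\gg d$, then $\gamma$ lies between powers of $t$, so $\nabla V^S(Sz)=\nabla V(z)+o(\gamma)$. The Hessian bound gives $V^S(Tz)\le V^S(Sz)-\gamma^2/3$. The segment from $Sz$ to $Tz$ meets each intermediate level at a point with spherical gradient $O(R\gamma)$. Thus $(U^S)'\gtrsim\min(1/\tau,1/(R\gamma))$ on these levels, with a constant independent of $z$.

Take for $\epsilon$ the supremum of the errors divided by $R^2$. ∎

**Lemma 4.** *Suppose that the run $z$ in some frame is $O(h)$ for every $h\gg1$ in $\mathbb F$. Then $\Delta z$ is summable, $|\Delta z|\lesssim t^{-1/2}$, and $z-\lim z=O(h)$ for some $h\ll1$ in $\mathbb F$.*

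*Proof.* The hypothesis forces $\nabla V(0)$ to be bounded. Take a finitely generated shift field $\mathbb F_0$ containing the frame. By (W), it contains an $s\gg1$ such that each of its infinitesimals is $O(s^{-q})$ for some $q>0$. Put $\tau=\Delta s/s\lesssim1/t$ and $\sigma=\sum\tau\asymp\log s$. Summable elements of $\mathbb F_0$ are $O(\tau s^{-q})$. Along the run $R\lesssim\log^2\sigma$, so the errors in Lemma 3 are summable.

Since $u$ is bounded, $R\gamma<\tau$ infinitely often. By Lemma 1(a), the set $\{m<\tau\}$ consists of finitely many intervals of length $O(\tau)$. So for some $e\in\mathbb F_0$ and $N$, we have $|E|\le N-1$ infinitely often. As $\bar E$ converges, so does $E$. Adjust $e$ so that $E\to0$.

By (P), for $y$ between some infinitesimal and some positive real, $m(e+\tau y)/\tau$ is infinite or $\asymp by^r$ with $b\in\mathbb F_0$. The bound on $\int dv/m$ forces either $b\gg1$, or $b\asymp1$ and $r<1$. Therefore $m(e+\tau y)\gtrsim\tau y^{1-\alpha}$ for $s^{-q}\le y\le y_0$, with $0<\alpha<\frac12$ and $q$ small. For small $q$, the sequence $\tilde E=E+s^{-q}$ decreases to zero and
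$$-\Delta\tilde E\gtrsim\gamma^2/\tau+\tau s^{-q}\gtrsim\tau\tilde E^{2-2\alpha}/\log^4\sigma .$$
Hence $\sum_{j\ge t}\gamma_j^2/\tau_j\lesssim\tilde E\lesssim\sigma^{-1-2\beta}$ for some rational $\beta>0$. In particular, $\gamma^2\lesssim1/t$. Cauchy–Schwarz on dyadic ranges of $\sigma$ gives $\sum_{j\ge t}\gamma_j\lesssim\sigma^{-\beta}$. ∎

Define
$$J=\{0<\theta\in\mathbb F:\ w-c=O(\theta)\text{ for some }c\in\mathbb F^n\}.$$
By Lemma 4, $J$ has no element of least order. Call a sequence *negligible* if it is $O(\theta)$ for every $\theta\in J$. A positive element of $\mathbb F$ is negligible exactly when it lies outside $J$.

In the *wide case*, $J$ is closed under division by $t$. Otherwise we are in the *narrow case*. We then pass to a frame in which $1\in J$ and $t^{-1/100}\notin J$, and again call the bounded run $w$.

### A.4 A best approximation exists

We show that $w-c$ is negligible for some $c\in\mathbb F^n$.

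Approximating $w$ by $\mathbb F$-points shows that its distance to a definable set is either negligible or at least some $\theta\in J$. Choose a set of least dimension $d$ at negligible distance, and suppose that $d\ge1$. After decomposing it and permuting coordinates, it is a smooth graph $\Phi(x)=(x,\psi(x))$ with bounded derivative over an open subset of $\mathbb R^d$. Its frontier has smaller dimension, so projection gives
$$w=\Phi(x)+N(x)\delta,$$
where $N$ is an orthonormal normal frame and $\rho=|\delta|$ is negligible. Put $\Gamma=D\Phi^\top D\Phi$.

By minimality, the sequence $x$ stays at distance at least some $\theta\in J$ from each definable set of dimension less than $d$. By (1), for each definable $\varphi$ and all small $\theta\in J$,
$$\varphi(\xi)=\varphi(x)(1+o(1)),\qquad|\nabla\varphi(\xi)|\lesssim|\varphi(x)|/\theta\qquad\text{if }\xi-x=O(\theta).\tag{2}$$
So every member of the field $K=\{\varphi(x)\}$ is asymptotic to a member of $\mathbb F$, and estimates at $x$ can be checked at nearby $\mathbb F$-points. We will construct a definable map $Y$ with three properties.

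1. For each $\theta\in J$, the sequence $(Y(\xi)-S\xi)/\theta$ is summable for all $\mathbb F$-points $\xi$ close enough to $x$.
2. At $x$, the matrix $\Gamma\,DY$ is a bounded, uniformly positive definite symmetric matrix plus a summable one.
3. The sequence $\theta|D^2Y(x)|$ is summable for some $\theta\in J$.

These lead to a contradiction. By 2 and 3, on a ball around $x$ with radius in $J$, the derivative $DY$ is a uniformly summable perturbation of one matrix as in Lemma 2. By 1 and Lemma 2(b), for each small $\theta\in J$ the equation $Sy=Y(y)$ has a solution $y_\theta=x+O(\theta)$. The difference of two such solutions is zero or of the order of one of $m_1,\dots,m_d$.

Choose $\theta\ll$ all those $m_j$ that lie in $J$. Then $y_\theta-y_{\tilde\theta}$ is negligible for all $\tilde\theta\le\theta$ in $J$, so $y_\theta-x$ is negligible. By (2) and the extension principle, $y_\theta\in\mathbb F^d$. The single point $\Phi(y_\theta)$ then contradicts $d\ge1$.

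**Construction in the wide case.** Let $Y$ consist of the first $d$ coordinates of $T\circ\Phi$. Then $Y(x)-Sx$ is negligible, and 1 follows by taking $\xi$ within $\theta/t^2$ of $x$. Since $DY$ is bounded, 3 follows from (2).

The map $T\circ\Phi-\Phi^S\circ Y$ is negligible at $x$, so its derivative is summable by (2). Comparison with an $\mathbb F$-point shows that $D\Phi^S(Y(x))-D\Phi(x)$ is summable as well. Hence $\Gamma\,DY-D\Phi^\top\,DT\,D\Phi$ is summable, which proves 2.

**Construction in the narrow case.** Write $\dot\varphi=\varphi^S-\varphi$. For bounded definable $\varphi$ and $\mathbb F$-points $\xi$ near $x$, Taylor's formula, (2) and $\Delta\xi=O(1/t)$ give
$$\Delta(\varphi(\xi))=\dot\varphi(\xi)+D\varphi(\xi)\Delta\xi+O(t^{-3/2}).\tag{3}$$

Consider the sets $\{t:|\Delta((w-c)/\theta)|\le a\}$, where $a$ is a rate and $(c,\theta)$ is a frame with $w-c=O(\theta)$. By Lemma 4, their finite intersections are infinite. Take a nonprincipal ultrafilter containing them. Estimates involving $w$ or $\delta$ are now read along this ultrafilter, and $a$ denotes an arbitrary rate. For members of $K$, being $O(a)$ for every $a$ is the same as being summable.

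Fix a small $\theta\in J$ and an $\mathbb F$-point $\xi=x+O(\theta)$. Put $c=\Phi(\xi)$, $\lambda=\lambda_\theta$ and $v=\Delta\xi-\lambda(x-\xi)$. The choice of ultrafilter gives
$$X:=-\nabla V(w)=\Delta c-\lambda(w-c)+O(a\theta).$$
With a subscript $j$ for $\partial/\partial x_j$, we also have, at $x$,
$$\dot\Phi+D\Phi\,v+\lambda(\Phi-c)-\Delta c=O(a\theta),\qquad\dot\Phi_j+D\Phi_j\,v=O(a).\tag{4}$$
To check this, replace $x$ by a nearby $\mathbb F$-point $\tilde\xi$. Then $v=\Delta\tilde\xi+O(a\theta)$. By (3), the two claims reduce to the summability of the differences of $(\Phi(\tilde\xi)-c)/\theta$ and of $\Phi_j(\tilde\xi)$, which are bounded. It follows that
$$X=\dot\Phi+D\Phi\,v-\lambda N\delta+O(a\theta).$$

Let $E(x,\delta)=V(\Phi+N\delta)+\dot\Phi\cdot N\delta$. Since $N^\top N_j$ is skew and $D\Phi^\top N=0$,
$$E_j=-X\cdot\Phi_j+(\dot\Phi_j+D\Phi_j\,v)\cdot N\delta+O(a\theta).$$
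Therefore
$$\nabla_\delta E=\lambda\delta+O(a\theta),\qquad-\nabla_xE=D\Phi^\top\dot\Phi+\Gamma v+O(a\theta).\tag{5}$$

We claim that some $\mu\in K$, independent of $\theta$, satisfies $(\mu-\lambda_\theta)\rho=O(a\theta)$. If $\rho\lesssim\hat\rho$ for a negligible positive $\hat\rho\in\mathbb F$, take $\mu=\lambda_{\hat\rho}$.

Otherwise, $\rho$ has the order of no element of $K$. Apply Lemma 1(b) to $E(x,\rho\omega)$ as a function of $\rho$ and the unit vector $\omega$. By (5), one of the functions $\Lambda=\partial_\rho F_i/\rho$ satisfies $(\Lambda-\lambda_\theta)\rho=O(a\theta)$. If $\Lambda\in K$, take $\mu=\Lambda$. If not, (P) for the inverse function of $\Lambda$ gives $|\Lambda-\mu|\asymp b\rho^r$ with $\mu,b\in K$ and $r\ne0$. Then $\Lambda-\mu$ and $\mu-\lambda_\theta$ have different orders, so $|\mu-\lambda_\theta|\lesssim|\Lambda-\lambda_\theta|$. This proves the claim.

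The function $E-\mu(x)\rho^2/2$ has $\delta$-gradient $O(a\theta)$. Also $\rho^2|\nabla\mu|\lesssim\rho|\mu-\lambda_\theta|$, by (2) for $\mu-\lambda_\theta$. Lemma 1(b) thus gives a definable $F(x)$, independent of $\theta$, with $\nabla_xE=\nabla F+O(a\theta)$. Set
$$y(x)=-\Gamma^{-1}(\nabla F+D\Phi^\top\dot\Phi),\qquad Y(x)=x+y(x).$$
By (5), $(y-v)/\theta$ is summable. This proves 1.

The vector $W=\dot\Phi+D\Phi\,y$ satisfies $D\Phi^\top W=-\nabla F$, so $(W_j\cdot\Phi_i)_{ij}$ is symmetric. By (4), this matrix differs summably from $\Gamma\,Dy$. Since $y=O(1/t)$, (2) gives $Dy\to0$. This proves 2.

Suppose that 3 fails. Take $h\in\mathbb F$ with $h\asymp|D^2y(x)|$, so that $h\theta$ is a rate for every $\theta\in J$. Put $A_\theta=|Dy+\lambda_\theta I|$, which is the norm of the derivative of $y-v$. By (2), there are $\theta_1,\theta_2\in J$, depending on $\theta$, such that $\theta_1A_\theta/\theta$ is summable and $\theta_2h\lesssim A_\theta$.

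Take $\tilde\theta\ll\min(\theta,\theta_2)$ in $J$. Then $A_\theta\lesssim\lambda_{\tilde\theta}-\lambda_\theta$. Otherwise $A_{\tilde\theta}\asymp A_\theta\gtrsim\tilde\theta h$, and $h\,\theta_1(\tilde\theta)$ would be summable. Put $a_0=h\theta$. Since $h\tilde\theta$ is a rate, $\theta/\tilde\theta\le(\sum a_0)^2$. Hence $A_\theta\lesssim a_0/\sum a_0$.

As $A_\theta/h$ has the order of an element of $J$, we can repeat the argument with that element in place of $\theta$. This yields rates $a_j$ with
$$\textstyle\sum a_j\lesssim a_j/a_{j+1}\lesssim(\sum a_j)^2,\qquad\sum a_{j+1}\lesssim\log\sum a_j .$$
All these orders occur in the field generated by $x$ and one finitely generated shift field containing the data. Indeed, if $0<\varphi(x)\asymp\theta$ lies in it, so does $\log(\varphi(x)/\varphi^S(Y(x)))$, which differs summably from $\lambda_\theta$ by property 1. The ratios $a_j/a_{j+1}$ now contradict (W). This proves 3.

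### A.5 The error is zero

Let $w-c$ be negligible, with $c\in\mathbb F^n$.

In the wide case, $\delta=w-c$ solves $S\delta=(DT(c)+R)\delta+e$. Here $R=O(|\delta|)$ is summable and $e=Tc-Sc\in\mathbb F^n$ is negligible. By Lemma 2, either $\delta=O(t^2|e|)$ or $|\delta|\asymp m_j$. Unless $\delta=0$, either alternative puts a negligible element in $J$. Hence $w=c$.

It remains to exclude the narrow case. Translate so that $c=0$. Then $J=\{\theta:|w|\lesssim\theta\}$. By Lemma 4, the complement of $J$ has no element of greatest order, and $|\nabla V(w)|\lesssim t^{-1/2}$. In particular, $\nabla V(0)$ is negligible.

A *zone* is an interval $[\theta_-,\theta_+]\subset[t^{-1/100},1]$ with $\theta_-\notin J$ and $\theta_+\in J$. Any finite subset of $\mathbb F$ is avoided by some zone, even by an infinite factor. We shrink the zone finitely many times.

Write $z=\rho\omega$ with $|\omega|=1$, and $\nabla V=\rho(\Lambda\omega+\mathbf p)$ with $\mathbf p\perp\omega$. Put $p=|\mathbf p|$. Lemma 1(b) gives *branches* $F_1(\rho)<\dots<F_k(\rho)$ on a zone. With $\Lambda_i=F_i'/\rho$, any branch nearest to $V(z)$ satisfies
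$$|\Lambda-\Lambda_i|\le C_0p,\qquad C_0\ge1.\tag{6}$$

Let $\varphi(\rho)$ be definable and constant on no zone. Then (P) for its inverse gives, on a zone,
$$|\varphi-\mu|\asymp b\rho^r,\qquad\mu,b\in\mathbb F,\quad r\ne0.\tag{7}$$
Let $e(\rho)$ stand for any function $(\rho/\theta_1)^q+(\theta_2/\rho)^q$ with $\theta_1\in J$, $\theta_2\notin J$ and $q>0$. For bounded $\varphi$, (1) and (7) give $|\rho\varphi'|\le e(\rho)$. Taking sections as in Lemma 1(b), we obtain
$$|\rho\,\partial_\rho u|\le e(\rho)(1+|\nabla_\omega u|),\qquad|\rho\,\partial_\rho(V-Q)|\le e(\rho)|\nabla_\omega V|.\tag{8}$$
The first bound holds for bounded definable $u$, wherever $u$ is $C^1$. The second holds on a definable level $V=Q(\rho)$.

**Step 1: each branch has a direction.** Call a branch *inward* if $\Lambda_i\ge\lambda_\theta$ on a zone for some $\theta\notin J$. Call it *outward* if $\Lambda_i\le\lambda_\theta$ on a zone for some $\theta\in J$.

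Suppose that it is neither. Then every zone has a subzone on which $\lambda_{\theta_+}<\Lambda_i<\lambda_{\theta_-}$. So $\Lambda_i$ is $O(1/t)$ and nonconstant, and (7) holds for it with some $\mu=\lambda_{\hat\theta}$. Take a zone that avoids $\hat\theta$ by an infinite factor, and put $m=\theta_+/\theta_-$.

The elements $\alpha_\pm=\lambda_{\theta_\pm}-\mu$ are nonsummable, have the same sign, and differ by $\lambda_m$. Since $\lambda_mm^{-q}$ is summable, their ratio lies between $m^{-q}$ and $m^q$ for all $q>0$. By (7), the two elements $(|\alpha_\pm|/b)^{1/r}$ enclose a zone. Intersecting their interval with the old zone gives a zone whose endpoint ratio is below every $m^q$. Iterating inside one finitely generated shift field contradicts (W).

**Step 2: a reference rate.** Choose $\theta_0\notin J$, $\theta_0\ge t^{-1/100}$, so that $\Lambda_i\ge\lambda_0:=\lambda_{\theta_0}$ for all inward branches. We claim that there is a $\theta_{\rm in}\notin J$, $\theta_{\rm in}\gg\theta_0$, with the following property. For $\tau=\lambda_0-\lambda_{\theta_{\rm in}}$ and each function $e$,
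$$e(\rho)|\lambda_\rho-\lambda_0|\ll\tau\quad\text{for all }\rho\in\mathbb F\text{ in some zone}.\tag{9}$$
Measure scales in units of $\theta_0$. If some $\theta\notin J$ has $\theta^2\in J$, take $\theta_{\rm in}=\theta$. Then $|\lambda_\rho|\lesssim\tau$ on $[\theta,\theta^2]$. Otherwise take any $\theta_{\rm in}\gg1$ outside $J$. Then $e(\rho)\lesssim\rho^{-q/2}$ on a zone, so $e(\rho)\lambda_\rho$ is summable. This proves (9).

Put $\Omega=|\Lambda-\lambda_0|+\tau$ and $\Omega_i=|\Lambda_i-\lambda_0|+\tau$.

**Step 3: one update.** Let $z$ be an $\mathbb F$-point in a small zone with $|\nabla V(z)|\le t^{-1/3}$. Then $|\Lambda|+p\lesssim t^{-1/4}$ and
$$Tz-Sz=-\rho\big[(\Lambda-\lambda_\rho)\omega+\mathbf p+\text{summable}\big].$$
For $M=\nabla^2V(z)$, we have $Mz=\nabla V(z)-\nabla V(0)+O(\rho^2)$. Hence $|M\omega|\lesssim t^{-1/4}+e(\rho)$.

Follow the segment from $Sz$ to $Tz$, with parameter $s\in[0,1]$ and potential $V^S$. Taylor's formula and (9) give, with errors $o(\Omega+p)$,
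$$\frac{d\omega}{ds}\approx-\mathbf p,\qquad\mathbf p(s)\approx(I-sM)\mathbf p,\qquad\Omega(s)\approx\Omega,\qquad e(\rho)\frac{d\log\rho}{ds}\approx0.\tag{10}$$
Recall that $I-sM\succeq\kappa I$. If $p\gtrsim\Omega$, then (8) and (10) show that the segment crosses each given level $V^S=Q^S(\rho)$ only downward and transversally.

A *barrier* is the level midway between adjacent branches of opposite directions. On it, (6) holds for both branches, so $p\gtrsim\Omega$. By (10), a segment that meets a barrier has $p\gtrsim\Omega$ at $z$ as well. Thus barriers are never crossed upward.

Apply Lemma 1(a) on each sphere with $b(v)=\epsilon\rho^2\Omega_i$, where $i$ is a branch nearest to $v$ and $\epsilon=1/(6C_0)$. This gives a bounded function $u=U(\rho,V)$. It is continuous on a zone and $C^1$ off finitely many levels, where it satisfies
$$\min\{1,p/(\epsilon\Omega_i)\}\le|\nabla_\omega u|\le p/(\epsilon\Omega_i).$$

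If $p\ll\Omega$, then $u^S$ changes by $o(\Omega)$ along the segment, by (8) and (10). This includes portions inside an exceptional level, where $u^S$ is a bounded function of $\rho$ alone. If $p\gtrsim\Omega$, the exceptional levels are crossed transversally, and $-du^S/ds\gtrsim p\min\{1,p/(\epsilon\Omega)\}$. Since $\Delta(u(z))$ is summable, both cases give
$$u^S(Tz)-u(z)\le-c(p-\epsilon\Omega),$$
with a real $c>0$ independent of $z$.

When the nearest branch is inward, (6) shows that one update increases $\log(\rho/\theta_{\rm in})$ by at most $-\Omega/2+3C_0p$. So $\log(\rho/\theta_{\rm in})+3C_0u/c$ does not increase.

These conclusions are definable, so they hold along the run for large $t$. During a stay in the zone, the run therefore has at most $k$ inward or outward phases. During an inward phase, $\rho/\theta_{\rm in}$ grows by at most a fixed factor. Exchanging $J$ and its complement in Steps 2 and 3 gives a $\theta_{\rm out}\in J$ such that, during an outward phase, $\rho/\theta_{\rm out}$ shrinks by at most a fixed factor.

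**Step 4: excursions.** Fix a zone with $\theta_{\rm in}+|\nabla V(0)|\ll\theta_-$ and $\theta_+\ll\theta_{\rm out}$. Eventually $\rho<\theta_+$. If the run stayed in the zone, its last phase would give $\rho\lesssim\theta_{\rm in}$ or $\rho\gtrsim\theta_{\rm out}$, and both are impossible. So in the frame $(0,\theta_-)$, the radius $\rho$ is below $1$ infinitely often. It is also unbounded, since $\theta_-\notin J$. The steps in this frame tend to zero.

Choose a real $N$ so large that rising from $3$ to $N$ needs an outward phase, and falling back needs an inward one. Take $u=U\circ V$ from Lemma 3 in this frame, with a rate $\tau$ below all $|\Lambda_i-\lambda_{\theta_-}|$. By (6), steps with $1\le\rho\le N$ have length $\gtrsim\tau$. Thus $u$ increases only by summable amounts while $\rho\le N$, and each passage from $1$ to $2$ lowers it by a fixed amount.

The change of frame preserves the order of levels on each sphere. By (1), choose a real $r\in(2,3)$ near which $\rho\mapsto U(Q(\rho))$ has bounded derivative for every barrier $Q$. Consider a maximal time interval with $\rho>r$ during which $\rho$ exceeds $N$. It contains an outward phase and a later inward phase. So the run starts above some barrier $Q$ and ends at or below it. At both ends $\rho=r+o(1)$, and the sequence $U(Q(r))$ converges. Hence $u$ gains at most $o(1)$ over the interval.

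There are at most $k$ such intervals per stay in the zone, and each such stay begins with a passage from $1$ to $2$. Therefore $u\to-\infty$, although $u$ is bounded. This excludes the narrow case.

We have proved that **every regular run lies in $\mathbb F^n$**, which implies Thm. 1. ∎

## B Proof of Thm. 2

**Lemma 5.** *Let $A$ be definable, let $\Phi_1,\Phi_2$ be definable $C^1$ maps near $A$, and let $\epsilon>0$. There is a finite definable partition of $A$, uniform in parameters, with the following property. Suppose that $w,\tilde w$ lie in one part and both differences $\Phi_i(\tilde w)-\Phi_i(w)$ are nonzero. Then there are $a\in A$ and $v$ such that, for both $i$, the vector $D\Phi_i(a)v$ is nonzero and within angle $\epsilon$ of the $i$-th difference.*

*Proof.* Cover the two punctured target spaces by finitely many narrow convex cones. Consider a pair $C_1,C_2$ such that no $(D\Phi_1(a)v,D\Phi_2(a)v)$ lies in the product of slightly wider cones. Order $A$ by declaring $w<\tilde w$ when the two differences lie in $C_1$ and $C_2$. It suffices to bound the length of chains, since we can then partition by height for each such pair.

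Let $\alpha_i$ be the coordinate along the axis of $C_i$. It increases along a chain. By repeated bisection, any large set of reals contains a base point and many points on one side of it whose distances to it grow by factors of at least $2$. Apply this twice to a long chain. We get base values $x_i$, signs $\sigma_i$, and a long subchain in
$$A'=\{w\in A:\sigma_i(\Phi_i(w)-x_i)\in C_i,\ i=1,2\}.$$
Along it, each $\ell_i=\sigma_i\log|\alpha_i(\Phi_i-x_i)|$ increases by at least $\log2$ per step. The maps $\varphi_i=(\Phi_i-x_i)/\alpha_i(\Phi_i-x_i)$ are bounded on $A'$ and take values in $C_i$. A curve in $A'$ on which both $\ell_i$ increase, with both $|d\varphi_i/d\ell_i|$ small at some point, would have a forbidden tangent there.

Choose a definable section over the planar image of $A'$ under $(|\alpha_i(\Phi_i-x_i)|)_{i=1,2}$. Measure distances in the coordinates $\ell_1,\ell_2$. The $\varphi_i$ have uniformly bounded variation on coordinate lines. So if the image contains a square of a certain fixed size, all their partial derivatives are small at some point. The diagonal direction is then forbidden.

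Otherwise, every point of the subchain is at bounded distance from the boundary of the image. By definable choice, it is at bounded distance from one of boundedly many points and arcs inside the image. We may assume that the section is $C^1$ and the coordinates are monotone on each arc. One arc passes near many points of the subchain, so both $\ell_i$ increase on it. The set where $|d\varphi_i/d\ell_i|$ is not small consists of boundedly many intervals of bounded $\ell_i$-length. Each passes near boundedly many points of the subchain. For a long chain they cannot cover the arc, and we again get a forbidden tangent. ∎

*Proof of Thm. 2.* Here $T=\mathrm{id}-\eta\nabla\mathcal L$, without cutoff. If a regular run exists, the analytic function $\det DT$ is not identically zero. So preimages of null sets under $T$ are null, and it suffices to study runs from a late time on. Runs whose limiting Hessian has a negative eigenvalue form a null set, by the center-stable manifold argument of Lee et al. (2016) and Panageas and Piliouras (2017).

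Consider then a regular run with $M_*=\eta\nabla^2\mathcal L(w_*)\succeq0$ and nonsummable negative curvature. The eigenvalues $\mu_j$ of $\eta\mathcal H_t$ and an orthonormal eigenbasis lie in $\mathbb F$. Use the limit of this basis as coordinates.

**A clock.** Put $s_0=t$, $\tau_k=\Delta s_k/s_k$ and $s_{k+1}=\sum\tau_k$. Every rate $h$ is $\gg\tau_k$ for some $k$. Otherwise $s_{k+1}\lesssim\tau_k/h\lesssim s_{k+1}^2$ for all $k$. A shift field containing $h$ and an element of order $\tau_k$ would then contain some $b\asymp\tau_k/h$, and also $\Delta b/b\asymp\tau_{k+1}$. By induction, this contradicts (W).

Fix $(s,\tau)=(s_k,\tau_k)$ with $\tau\ll|\mu_j|$ for all nonsummable $\mu_j$. Put $\nu=\operatorname{diag}(\mu_j+\tau)$. Then $|\nu_j|\gtrsim\tau$, and some $\nu_j$ is negative. Define
$$Z_0(w)=w/s,\qquad Z_{i+1}=(Z_i^S\circ T-Z_i)/\tau,\qquad B_i=-\tau\,DZ_{i+1}(DZ_i)^{-1}.$$

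We claim that along the run $B_i=P\nu Q$, for matrices $P,Q\to I$ over $\mathbb F$. This holds for $B_0=(\eta\mathcal H+\tau I)/(1+\tau)$. If it holds for $B_i$, put $L=\nu/\tau$. Then
$$I-B_{i+1}=(SP)(SL)\big[(SQ)Q^{-1}L^{-1}-\tau(SQ)P\big]P^{-1}.$$
The differences of $P$, $Q$ and $L^{-1}$ are summable, hence $o(\tau)$. So the bracket equals $S(L^{-1})-\tau(I+o(1))$. It follows that $B_{i+1}=(SP)\nu(I+o(1))$, which proves the claim.

**Countably many classes.** Let $m_0=-\min_j\nu_j$. Let $I_u$ consist of the indices with $\nu_j/m_0\to-1$, and $I_0$ of the other indices with $|\nu_j|\lesssim m_0$. The remaining $\nu_j$ are positive. Group them by increasing order into blocks $I_1,\dots,I_r$. Either $M_*=0$, or its nonzero entries are exactly those on $I_r$, and they lie in $(0,1)$.

For a large integer $a$, let $\mathcal B_\epsilon$ be the set of matrices $(I+E)\operatorname{diag}(\nu_j)(I+E')$ with $\|E\|,\|E'\|\le\epsilon$ such that, for some positive $m_l$ with $m_l\le\epsilon m_{l+1}$,
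$$\Big|\frac{\nu_j}{m_0}+1\Big|\le\epsilon\ \text{ on }I_u,\qquad\frac1a-1\le\frac{\nu_j}{m_0}\le a\ \text{ on }I_0,\qquad\frac1a\le\frac{\nu_j}{m_l}\le a\ \text{ on }I_l\ (l\ge1).$$
This set is invariant under positive scalars. Take $a$ so that the nonzero entries of $M_*$ also exceed $1/a$. Choose $c$ small in terms of $a$ and $n$, and then $\epsilon$ small in terms of $c$. Implied constants below depend only on $a$ and $n$.

Take a rational ball containing $w_*$ on which $T$ is injective. Let $A$ be the time-dependent definable subset where, for $i\le r$, the matrix $B_i$ is invertible, lies in $\mathcal B_\epsilon$, and is within $\epsilon$ of $M_*$. The run is eventually in $A$. This remains true if we replace the basis and the diagonal matrix $M_*$ by close approximations from fixed countable sets. So only countably many sets $A$ are needed.

For each $i\le r$, apply Lemma 5 to the pair $Z_i,Z_{i+1}$, and to two copies of the map $(Z_i,\tau Z_{i+1})$. Refine the partition so that each $Z_i$ is injective on each part, which is possible because its fibers are finite. Since the run lies in $\mathbb F^n$, it stays in one part from some time $t_0$ on. Let $\mathcal C$ be the set of positions at time $t_0$ whose runs stay in this part. It remains to show that $\mathcal C$ is null.

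For two distinct such runs put $\zeta_i=Z_i(\tilde w)-Z_i(w)$. Then $\zeta_0\to0$. By Lemma 5, for $i\le r$ and $t\ge t_0$,
$$\Delta\zeta_i=\tau\zeta_{i+1}=-B\zeta_i\ \text{ for some }B\in\mathcal B_{C\epsilon},\qquad\Delta\zeta_i=-M_*\zeta_i+O(\epsilon|\zeta_i|).\tag{11}$$

**Invariant cones.** Write $|\zeta|_I$ for the norm of the coordinates in $I$. We claim that an update preserves the system
$$|\zeta_i|_{I_l}\le c|\zeta_i|\quad(1\le l\le r,\ 0\le i\le l),\qquad|\zeta_0|_{I_0}\le|\zeta_0|_{I_u}.\tag{12}$$
Fix $l,i$ and write $\zeta=\zeta_i$. By (11) and (12), $|\Delta\zeta|=O(c|\zeta|)$. If $M_*$ is nonzero on $I_l$, that block contracts by the factor $1-1/a$, up to $O(\epsilon|\zeta|)$. Its inequality therefore persists.

Otherwise $|\Delta\zeta|_{I_l}=O(\epsilon|\zeta|)$, so we may assume that $|\zeta|_{I_l}\ge c|\zeta|/2$. Write $\Delta\zeta=-(I+E)y$ with $y=\nu(I+E')\zeta$, using the factors of $B$. By (12) for $\zeta_{i+1}$, the blocks above $l$ carry only a fraction $O(c)$ of $y$. Hence $|y|=O(cm_l|\zeta|)$ and
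$$(\Delta\zeta)_{I_l}=-(\nu\zeta)_{I_l}+O(\epsilon m_l|\zeta|).$$
In particular, $m_l=O(\epsilon/c)$. So $|\zeta|_{I_l}$ is multiplied by at most $1-m_l/(2a)$, while $|\zeta|$ is multiplied by at least $1-O(cm_l)$. The inequality persists.

For the last inequality in (12), the same reasoning gives $|y|=O(m_0|\zeta_0|_{I_u})$ and $m_0=O(\epsilon)$. The norm on $I_u$ is multiplied by $1+m_0(1+O(\epsilon))$. The new norm on $I_0$ is at most $(1+m_0(1-1/a+O(\epsilon)))|\zeta_0|_{I_u}$. This proves the claim.

It also shows that $|\zeta_0|_{I_u}$ increases under (12). Since $\zeta_0\to0$, no two distinct points of $\mathcal C$ satisfy (12) at time $t_0$.

**Conclusion.** Fix $w\in\mathcal C$. Since $I_u\ne\emptyset$, there is a $v\ne0$ such that $DZ_rv$ vanishes on $I_1\cup\dots\cup I_r$ and $DZ_0v$ vanishes on $I_0$. Applying $B_{r-1}^{-1},\dots,B_0^{-1}$ in turn shows that the blocks $I_1,\dots,I_r$ carry a fraction $O(\epsilon)$ of every $DZ_iv$. So these vectors satisfy (12) strictly.

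Therefore $\mathcal C$ misses a truncated open cone with vertex $w$. It has no density points, so it is null. ∎

## C Proof of the Corollaries

All sequences below lie in $\mathbb F$. We use Łojasiewicz's inequality $|g|\gtrsim\ell^\vartheta$, where $\ell=\mathcal L(w)-\mathcal L(w_*)$ and $\vartheta<1$.

*Cor. 3.* Since $g\to0$, the sequence $r=1-|Sg|/|g|$ is a rate. We have $Sg=g-\eta\mathcal Hg+O(|g|^2)$, and both $g$ and $\Delta\hat g$ are summable. Hence $\eta\mathcal H\hat g=r(\hat g+o(1))$.

Now let $\mathcal L=\frac12|e|^2\to0$, where $e$ is the residual vector. If $r$ has a positive limit, the ratio tends to $1$ because $H\to0$.

Otherwise put $r_1=1-|Se|/|e|$. Since $|e|^{2\vartheta}\lesssim|g|\lesssim|e|$, the Stolz–Cesàro theorem gives $\lim r_1/r\in[\frac1{2\vartheta},1]$. Expanding $\Delta\mathcal L$ and $\Delta e$ gives $\eta|g|^2\sim r_1|e|^2$ and $\eta|De\,g|\sim r_1|e|$. Thus $\eta\,\hat g^\top G\hat g\sim r_1$, and the ratio tends to $\lim r_1/r$. ∎

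*Cor. 4.* For large $t$, we have $\|I-\eta\mathcal H_t\|\le1+\eta\max\{0,-\lambda_{\min}(\mathcal H_t)\}$. So Thm. 2 bounds the Jacobians.

Eventually constant runs start in the preimages of the critical set, which form a null set. For the other runs, put $d=|w-w_*|$. Then $|g|\asymp\lambda_dd$ and $|g|^2\asymp\lambda_\ell\ell$. Summing Łojasiewicz's inequality gives $d\lesssim\ell^{1-\vartheta}$, so $\lambda_\ell\lesssim\lambda_d$. Hence $\ell/d^2\asymp\lambda_d^2/\lambda_\ell\gtrsim\lambda_d$ is not summable. At a limit of the stated type, the sum in Thm. 2 would therefore diverge. ∎
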